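# Optimal Row Sampling for Noisy Block Affinity Matrices via Clique Coverage and Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

The batch-correction method BALANS reconstructs an $n\times n$ affinity matrix from a few adaptively chosen rows. Its analysis models the matrix as $K$ constant blocks, each of level at least $p$, plus exponential noise of rate $\lambda$. It states that $O(tK\log K)$ rows give $t$ rows per cluster and operator-norm error $O(n/\sqrt t)$, provided that $\lambda p$ grows linearly in $n$. We present CLAM (Clique Landmarks And Minima), which improves both guarantees in the same model. (i) Only $tK$ rows are needed once $\lambda pt\ge4\log(4Kt/\delta)$, where $\delta$ is the failure probability. This condition involves neither $n$ nor the cluster sizes. (ii) The error is about $\log(K/\delta)/(2\lambda t)$, plus a term that decays exponentially in $t$ and disappears once $\lambda pt$ exceeds roughly $\log n$. We also prove lower bounds for all adaptive algorithms. In a broad asymptotic regime, they determine the number of rows needed for a prescribed error, including the leading constant.

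## 1 Introduction

Cell Painting screens produce large collections of morphological profiles, in which differences between laboratories can hide the effect of a treatment. Ravi et al. (2026) introduced BALANS, which corrects the profiles by smoothing them with a batch-aware affinity matrix. Each row of this matrix costs a pass over the data, so the method depends on how much can be learned from few rows.

**Existing guarantees need very low noise:** Ravi et al. write the observed matrix as $\widetilde A=A_0+E$, with $A_0$ block diagonal and $E$ exponential. They sample each point with probability inversely proportional to its accumulated affinity, and then form the Nyström estimator. Their theorems state that $C(\delta)tK\log K$ rows include $t$ from each cluster and give
$$\|\widehat A-A_0\|_{\rm op}\le \frac{Dn}{\sqrt t\,\min_kp_k}.$$
With the constant $D$ from their proof, the right side is at least of order $n/(\lambda\sqrt t)$. Their appendix assumes that $t$ is fixed, that every cluster size tends to infinity, and that the signal-to-noise ratio $s=\lambda p$ is $\Omega(n)$.

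**CLAM:** We keep the model and change the sampler and the estimator. Proposition 4 shows that both changes are needed for our bounds.

The first idea is to call a point covered only when it has high affinity to every member of a clique of sampled points. The sampler is then controlled by a small submatrix that is fixed in advance, which removes $n$ from the coverage bound.

The second idea is to use minima in place of linear reconstruction. The noise is nonnegative, so one low entry rules out a cluster, and the smallest of $N$ entries in a block determines its level to order $1/(\lambda N)$.

| | Ravi et al. (2026) | This paper |
|---|---|---|
| Noise condition for coverage | $s=\Omega(n)$ | $st\ge4\log(4Kt/\delta)$ |
| Cluster sizes | tend to infinity | arbitrary for coverage, $>t$ for estimation |
| Rows for $t\ge2$ per cluster | $O(tK\log K)$ | $tK$ |
| Error bound under their assumptions | order $n/(\lambda\sqrt t)$ or larger | $(1+o(1))\dfrac{\log(4K/\delta)}{2\lambda(t-1)}$ |
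| Lower bound for $tK$ rows | none | $\dfrac{\log(K/(2\delta))}{2\lambda t}$ |

**Related Works:** Nyström approximation has been studied for positive semidefinite matrices (Musco and Musco, 2017; Epperly, 2026) and for indefinite ones (Chen et al., 2026; Bhattacharjee et al., 2026). Those results approximate the observed matrix, whereas our target is $A_0$. The fast rate of the sample minimum is classical (Ibragimov and Has'minskii, 1981). Appendix C gives more detail.

**Comparison to clustering with noisy queries:** The closest algorithmic precedent is Mazumdar and Saha (2017). They grow a fully queried sample until it contains a heavy subgraph, and use that subgraph to classify other points. Our first stage adapts this idea. At constant noise, they recover the partition with $O(nK\log n)$ pair queries and prove a lower bound of $\Omega(nK)$. For row queries and one-sided noise, we obtain coverage with no dependence on $n$, an operator-norm bound that also holds below the exact recovery threshold, and a sharp constant.

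## 2 Key Concepts

The points $[n]$ are partitioned into $K\ge2$ unknown clusters $\mathcal C_k$ of sizes $n_k\ge1$. Write $c(j)$ for the label of $j$, and put $n_{\min}=\min_kn_k$. We use the model of Ravi et al.

**Assumption 1 (Block structure).** $A_0=\sum_kp_k\mathbf 1_{\mathcal C_k}\mathbf 1_{\mathcal C_k}^\top$, with unknown levels $p_k\ge p>0$.

**Assumption 2 (Exponential noise).** $\widetilde A=A_0+E$, where $E$ is symmetric with independent entries on and above the diagonal. They are exponential with rate $\lambda$ off the diagonal and rate $\lambda/2$ on it.

Put $s=\lambda p$. An *adaptive algorithm* reads rows of $\widetilde A$ one at a time. It may be randomized and may use everything it has seen. Let $T_k$ be the number of distinct rows it reads from $\mathcal C_k$.

Our upper bounds use less than Assumption 2. They need only that the entries above the diagonal are independent and satisfy
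$$E_{ij}\ge0,\qquad \mathbb P(E_{ij}\ge y)\le e^{-\lambda y}\quad(y\ge0).\tag{1}$$
In particular, the noise law may differ between pairs of batches.

### 2.1 Clique Coverage

**Definition (Clique; Coverage).** Fix $\tau>0$. A set $G$ is a *clique* if $\widetilde A_{ij}\ge\tau$ for all distinct $i,j\in G$. It *covers* $j\notin G$ if $\min_{i\in G}\widetilde A_{ij}\ge\tau$.

If $\tau\le p$, any $r$ points of one cluster form a clique that covers the rest of that cluster. They cover a given outside point with probability at most $e^{-\lambda\tau r}$. For a budget of $m$ rows and $\delta\in(0,1)$, we set
$$\tau=\frac{4\log(4m/\delta)}{\lambda r},\qquad L=\log\frac{4K}{\delta}.$$
The requirement $\tau\le p$ then reads
$$sr\ge4\log(4m/\delta).\tag{2}$$

### 2.2 Matrix Approximation via Minima

Suppose that we have read a set $R_k$ of rows from $\mathcal C_k$. For an unread point $j$, put
$$W_{kj}=\min_{i\in R_k}\widetilde A_{ij}.$$
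If $j\in\mathcal C_k$, then $W_{kj}\ge p_k$. Otherwise, for a fixed $R_k$, this inequality has probability at most $e^{-\lambda p_k|R_k|}$. Once every cluster has its own clique, a point covered by only one clique must belong to that clique's cluster. We estimate the levels from these certified points, and then use the levels to label all unread points.

### 2.3 Theoretical results

In Theorems 1 and 2, CLAM (Section 3) uses clique size $r$, a quota of $t\ge r\ge2$ rows per cluster, and $m=Kt$. The choice $r=t$ makes (2) weakest.

**Theorem 1 (Optimal Cluster Coverage).**

(a) *Under (2), for arbitrary cluster sizes, CLAM has $T_k=\min(t,n_k)$ for all $k$ with probability at least $1-\delta$. Consequently, for every $s>0$ and $t\ge1$,*
$$K\max\Big\{t,\ 2,\ \Big\lceil\frac8s\log\frac{32K}{\delta s}\Big\rceil\Big\}$$
*rows suffice to obtain $T_k\ge\min(t,n_k)$ for all $k$ with probability at least $1-\delta$.*

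(b) *Fix $K,t,p,\lambda,m$ and $\delta\le1/4$. Suppose that for all large $n$, some adaptive algorithm achieves the latter guarantee with $m$ rows on every partition with all levels equal to $p$. Then*
$$m\ge\max\Big\{Kt,\ \frac{K-1}{s}\log\frac{K-1}{2\delta}\Big\}.$$

For $\delta\le1/4$ and $s\ge\delta/K$, the optimal budget is therefore $\Theta\big(Kt+K\log(K/\delta)/s\big)$. The logarithm is an additive cost of noise and does not multiply $t$.

**Theorem 2 (Spectral Approximation of $A_0$).**

(a) *Assume (2) and $n_{\min}>t$. With probability at least $1-\delta$, CLAM reads $Kt$ rows and returns $\widehat A$ with*
$$\|\widehat A-A_0\|_{\rm op}\le\frac{8K}{\delta}\,np\,e^{-st/2}+\frac{n_{\min}}{n_{\min}-t}\cdot\frac{\log(4K/\delta)}{2\lambda(t-1)}.$$
*If $st>\log n+2\log(4K/\delta)$, then on the same event the partition is recovered exactly and the first term can be omitted.*

(b) *Fix any partition and $\delta\le1/2$. Suppose that an adaptive algorithm, which may know the partition, reads $m$ rows and has error at most $\varepsilon$ with probability at least $1-\delta$ for all levels $p_k\ge p$. Then*
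$$\varepsilon\ge\frac{K}{2\lambda m}\log\frac K{2\delta}.$$

Under the assumptions of Ravi et al., with $\delta$ fixed and $n$ large, (2) holds with $r=2$ and the first term is absent. The error bound then improves on theirs by a factor of order at least $n\sqrt t/\log(K/\delta)$, with fewer rows.

The next theorem shows that the exponential term is also needed. Let $m^*$ be the least budget with which some adaptive algorithm achieves $\|\widehat A-A_0\|_{\rm op}\le\varepsilon$ with probability at least $1-\delta$, for every $A_0$ with $K$ clusters, levels at least $p$, and sizes at least $N$. Define
$$\Lambda=\log\min\Big\{n,\frac{n^2p^2}{\varepsilon^2}\Big\},\qquad a=\frac{\Lambda}{\lambda p},\qquad b=\frac{\log(K/\delta)}{2\lambda\varepsilon},\qquad h=\max(a,b).$$

**Theorem 3 (Sharp Row Complexity).** *Consider any sequence of parameters with $K\ge2$, $\delta\le1/4$ and $N\le n/(2K)$. Suppose that $\Lambda$, $h$ and $K/\delta$ tend to infinity, that $\log(Kh/\delta)=o(\Lambda)$, and that $h=o(N)$. Then*
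$$m^*=(1+o(1))\big[(K-1)\max(a,b)+b\big],$$
*and CLAM attains this with suitable quotas.*

Each cluster needs about $b$ rows to determine its level. All clusters but one need about $a$ rows to determine their members, and the last is found by elimination. The theorem applies, for example, when $K,\lambda,p,\varepsilon$ are fixed, $\delta=1/\log n$, and clusters are as small as $\log^2n$.

**Proposition 4 (Limits of the Original Procedure).**

(a) *With probability at least $1-ne^{-n/6}$, every nonempty $S\subseteq[n]$ satisfies*
$$\|\widetilde A_S^\top\widetilde A_{S,S}^+\widetilde A_S-A_0\|_{\rm op}\ge\frac{\sqrt{n|S|}}{2\lambda}.$$

(b) *Fix $K,\lambda,m$ and the levels, and let $n\to\infty$ with $n_1\le n^{1/3}$. Then $m$ steps of inverse-coverage sampling miss $\mathcal C_1$ with probability tending to one.*

So no choice of rows gives the Nyström estimator an error independent of $n$. Our proofs do not rely on the spectral argument of Ravi et al., which treats $E$ as centered and applies a Neumann expansion around a singular matrix.

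## 3 The CLAM Algorithm

Algorithm 1 allows unequal quotas, which are used only for Theorem 3.

> **Algorithm 1: CLAM**
>
> **Input:** row access to $\widetilde A$; parameters $K,\lambda,\delta$; clique size $r\ge2$; quotas $t_1,\dots,t_K\ge r$. Put $m=\sum_kt_k$, and define $\tau$ and $L$ as in Section 2.1.
>
> 1. **Find groups.** While fewer than $Kr$ rows have been read and some unread point is covered by no group:
>    - Read the row of the smallest such index.
>    - If $r$ read points that belong to no group form a clique, make them the next group $G_k$.
> 2. **Fill quotas.** The *core* of $G_k$ is the set of unread points covered by $G_k$ and by no other group. Read its $t_k-r$ smallest points, or all of them if there are fewer. Let $R_k$ consist of $G_k$ and these points. Let $D_k$ be the rest of the core.
> 3. **Estimate levels.** If there are fewer than $K$ groups, or some $D_k$ is empty, return $0$. Otherwise put
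> $$U_k=\min_{j\in D_k}W_{kj},\qquad\eta_k=\frac{L}{\lambda t_k|D_k|},\qquad\widehat p_k=U_k-\frac{\eta_k}2.$$
> 4. **Label points.** Give $R_k$ the label $k$. Give each unread $j$ a label maximizing $t_kW_{kj}$ among those $k$ with $W_{kj}\ge U_k-\eta_k$, or any label if there is no such $k$. Let $\widehat{\mathcal C}_k$ be the set labeled $k$.
>
> **Output:** $\widehat A=\sum_k\widehat p_k\mathbf 1_{\widehat{\mathcal C}_k}\mathbf 1_{\widehat{\mathcal C}_k}^\top$.

The algorithm never reads more than $m$ rows. It needs neither the levels nor the sizes. By (1), a lower bound on the noise rate can serve as $\lambda$. Appendix A.6 obtains one from the first row, at the cost of constant factors.

**Theorem 5 (Computational Complexity of CLAM).** *CLAM takes $O(nm+r^2(eK)^r)$ operations. For $X\in\mathbb R^{n\times d}$, the product $\widehat AX$ takes a further $O(nd)$.*

If $s\ge2\log(4m/\delta)$, we can take $r=2$, and the cost is $O(nm)$. With the least $r\ge2$ allowed by (2), the second term is polynomial in $m/\delta$ whenever $s=\Omega(\log K)$.

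## 4 Concluding Remarks

In the block model with exponential noise, the cost of covering all clusters does not depend on $n$, and the cost of spectral approximation is given to first order by Theorem 3. The rates rely on nonnegative noise and exactly constant blocks. We have not tested CLAM on Cell Painting data. For large $K$ and small $s$, our bound on the clique search is not polynomial, although it is independent of $n$.

## A Proof of Theorems

### A.1 Proof of Theorem 1(a)

Number the clusters so that those of size at least $r$ come first, in increasing order of their $r$-th smallest index. Let $G_k^*$ and $R_k^*$ consist of the smallest $\min(r,n_k)$ and $\min(t_k,n_k)$ indices of $\mathcal C_k$, respectively. These sets do not depend on the noise. Put $F=\bigcup_kG_k^*$.

Let $\mathcal E_1$ be the event that both of the following hold:

- (i) No $r$-subset of $F$ meeting two or more clusters is a clique.
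- (ii) No set $G_l^*$ of size $r$ covers a point of $R_k^*$ with $k\ne l$.

**Lemma A.1.** *Under (2), $\mathbb P(\mathcal E_1)\ge1-\delta/4$. On $\mathcal E_1$, the groups are $G_k=G_k^*$ for the clusters with $n_k\ge r$, and the rows read from $\mathcal C_k$ are exactly $R_k^*$ for every $k$.*

*Proof.* Consider an $r$-subset of $F$ whose largest intersection with a cluster has size $r-q$, where $q\ge1$. There are at most $K\binom rq\binom{Kr}q\le K(Kr^2)^q$ such sets. Each member has at least $q$ other members outside its own cluster, so the set contains at least $qr/2$ between-cluster pairs. It is a clique with probability at most $e^{-\lambda\tau qr/2}=(\delta/(4m))^{2q}$. Since $m\ge Kr$, (i) fails with probability at most
$$K\sum_{q\ge1}\Big(\frac{\delta^2}{16K}\Big)^q\le\frac{\delta^2}8.$$
Condition (ii) fails with probability at most $mK(\delta/(4m))^4\le\delta/256$. This proves the probability bound.

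Now assume $\mathcal E_1$. We show by induction that Step 1 reads $F$ in increasing order, and that the current groups are the fully read sets $G_k^*$ of size $r$.

An unread point of $F$ is uncovered: its own cluster has no group yet, and (ii) excludes the other groups. If a point of $\mathcal C_k\setminus F$ is uncovered, then $G_k^*$ is not fully read, because $p_k\ge\tau$. In that case $F$ contains a smaller unread point. Hence the next point read is the smallest unread point of $F$.

By (i), any new group lies in one cluster, so it equals some $G_k^*$. Conversely, each $G_k^*$ of size $r$ is a clique and becomes a group as soon as it is fully read. This completes the induction. Since $|F|\le Kr$, Step 1 ends exactly when $F$ is exhausted.

At that time every unread point is covered by the group of its own cluster. So the core of $G_k$ lies in $\mathcal C_k$, and by (ii) it contains $R_k^*\setminus G_k^*$. Step 2 therefore reads exactly these points. ∎

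The lemma gives the first claim of Theorem 1(a). For the second, let $t'$ be the maximum in the statement, and use $t'$ as the clique size and as every quota. Since $\log t'\le st'/8+\log(8/s)$,
$$4\log\frac{4Kt'}\delta\le\frac{st'}2+4\log\frac{32K}{\delta s}\le st'.$$
Thus (2) holds. ∎

### A.2 Proof of Theorem 2(a)

We prove a version with general quotas. Put $x_k=\lambda p_kt_k$ and $t_{\min}=\min_kt_k$.

**Lemma A.2.** *Assume (2) and $n_k>t_k$ for all $k$. Let $x\ge4L$, and suppose that $x_k\ge x$ for all but at most one $k$. With probability at least $1-\delta$, the event $\mathcal E_1$ holds and*
$$\|\widehat A-A_0\|_{\rm op}\le\frac{8K}{\delta}\cdot\frac{nxe^{-x/2}}{\lambda t_{\min}}+\max_k\frac{n_k}{n_k-t_k}\cdot\frac{L}{2\lambda(t_k-1)}.\tag{3}$$
*If $x>\log n+2L$, then on the same event all labels are correct and the first term can be omitted.*

*Proof.* We use $\mathcal E_1$ and three further events, each failing with probability at most $\delta/4$.

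**Certified points.** Let $D_k^*$ be the set of points of $\mathcal C_k\setminus R_k^*$ covered by no $G_l^*$ with $l\ne k$. On $\mathcal E_1$, we have $R_k=R_k^*$ and $D_k=D_k^*$. Let $\mathcal E_2$ be the event that
$$|D_k^*|\ge(1-1/t_k)(n_k-t_k)\quad\text{for all }k.\tag{4}$$
A given point is excluded with probability at most $K(\delta/(4m))^4$. By Markov's inequality, $\mathcal E_2$ fails with probability at most $\sum_kt_kK(\delta/(4m))^4\le\delta/4$. On $\mathcal E_2$, every $D_k^*$ is nonempty.

**Levels.** Let $\mathcal E_3$ be the event that, for each nonempty $D_k^*$, the minimum of $E$ on $R_k^*\times D_k^*$ is at most $L/(\lambda t_k|D_k^*|)$. The sets $D_k^*$ depend only on between-cluster noise. Conditional on that noise, these $t_k|D_k^*|$ entries are independent and satisfy (1). So $\mathcal E_3$ fails with probability at most $Ke^{-L}=\delta/4$. On the first three events,
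$$U_k-\eta_k\le p_k\le U_k,\qquad|\widehat p_k-p_k|\le\eta_k/2.\tag{5}$$

**Labels.** For $k\ne l$, put $x_{kl}=\max(x_k,x_l)\ge x$. Define
$$Y=\sum_k\sum_{j\in\mathcal C_k}\sum_{l\ne k}x_{kl}^2\,\mathbf 1\Big\{\lambda t_l\min_{i\in R_l^*}E_{ij}\ge x_{kl}-L\Big\}.$$
Each indicator has mean at most $e^{L-x_{kl}}$. Since $z^2e^{-z}$ decreases for $z\ge2$, we get $\mathbb EY\le nKe^Lx^2e^{-x}$. By Markov's inequality, the event
$$\mathcal E_4=\{Y\le e^{2L}nx^2e^{-x}\}$$
fails with probability at most $\delta/4$.

Assume all four events. By (5), the true label of each unread point is eligible in Step 4. Suppose that $j\in\mathcal C_k$ receives a label $l\ne k$. Maximality and eligibility give, respectively,
$$\lambda t_lW_{lj}\ge\lambda t_kW_{kj}\ge x_k,\qquad\lambda t_lW_{lj}\ge\lambda t_l(p_l-\eta_l)\ge x_l-L.$$
So this mistake contributes $x_{kl}^2$ to $Y$. The number $M$ of mistakes therefore satisfies $M\le Y/x^2$. If $x>\log n+2L$, this forces $M=0$.

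**Putting the bounds together.** Let $A'=\sum_kp_k\mathbf 1_{\widehat{\mathcal C}_k}\mathbf 1_{\widehat{\mathcal C}_k}^\top$. The matrix $A'-A_0$ vanishes outside the rows and columns of mislabeled points. For a mistake from $k$ to $l$, each entry of that row has absolute value at most $\max(p_k,p_l)\le x_{kl}/(\lambda t_{\min})$. Hence
$$\|A'-A_0\|_{\rm op}\le\|A'-A_0\|_F\le\frac{\sqrt{2nY}}{\lambda t_{\min}}.$$
The matrix $\widehat A-A'$ is block diagonal, so (5) gives
$$\|\widehat A-A'\|_{\rm op}\le\max_k\frac{\eta_k(n_k+M)}2.$$
By (4), $\eta_kn_k/2$ is at most the second term of (3). Also $M\le\sqrt{nM}\le\sqrt{nY}/x$ and $\eta_k\le L/(\lambda t_{\min})$, so $\eta_kM/2\le\sqrt{nY}/(8\lambda t_{\min})$.

Finally, $\sqrt2+1/8<2$ and $\sqrt{nY}\le(4K/\delta)nxe^{-x/2}$. This proves (3). If $M=0$, then $A'=A_0$ and only the second term remains. ∎

Theorem 2(a) is the case $t_k=t$ and $x=st$, where (2) ensures $x\ge4L$. ∎

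### A.3 Proofs of Theorems 1(b) and 2(b)

**Setup for the lower bounds.** We bound the success probability averaged over a prior, so we may assume that the algorithm is deterministic. We may also assume that it reads exactly $m\le n$ distinct rows, and that it is told the label of each point whose row it reads. These rows and labels form the *transcript*.

Let $W_{kj}$ be the minimum of column $j$ over the read rows of $\mathcal C_k$, with $W_{kj}=\infty$ if there are none. For fixed levels, the likelihood of a transcript depends on the labels of unread points only through $\prod_jw_j(c(j))$, where
$$w_j(k)=e^{\lambda p_kT_k}\,\mathbf 1\{W_{kj}\ge p_k\}.\tag{6}$$
Indeed, shifting an exponential variable by $p_k$ multiplies its density at $z$ by $e^{\lambda p_k}\mathbf 1\{z\ge p_k\}$. The row choices are functions of the past and contribute no further factor.

We generate the noise as in the reward-stack construction for bandits (Lattimore and Szepesvári, 2020). Take independent $\mathrm{Exp}(\lambda)$ variables $\xi_j^{l,q}$. When row $i$ is the $q$-th row read from $\mathcal C_l$, set $E_{ij}=\xi_j^{l,q}$ for all still unread $j\ne i$. Draw diagonal entries separately. Each variable is used at most once, so the transcript has the correct law.

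**Proof of Theorem 1(b).** A partition with all sizes at least $t$ forces $m\ge Kt$.

For the other bound, put $J=K-1$. Under $\mathbb P_0$, let all labels be independent and uniform on $[J]$. Under $\mathbb P_z$, do the same, except that the point $z$ has label $K$. By (6), on transcripts that leave $z$ unread, the density under $\mathbb P_0$ is the density under $\mathbb P_z$ multiplied by $\phi_z=J^{-1}\sum_{l\le J}w_z(l)$. Therefore
$$\mathbb P_z(z\text{ unread})\ge\mathbb E_0\big[\mathbf 1\{z\text{ unread}\}/\phi_z\big].$$

For a vector $v$ of $J$ nonnegative integers with sum $m$, define
$$\phi_z(v)=\frac1J\sum_{l\le J}e^{sv_l}\,\mathbf 1\{c(z)=l,\text{ or }\xi_z^{l,q}\ge p\text{ for all }q\le v_l\}.$$
Under $\mathbb P_0$, an unread $z$ has $\phi_z=\phi_z(T_1,\dots,T_J)$. For fixed $v$, the variables $1/\phi_z(v)$ are i.i.d. in $z$ and bounded by $J$.

Moreover, $\phi_z(v)$ is the likelihood ratio of a column with a uniform label against a pure-noise column, under the fixed allocation $v$. So $\mathbb E_0[1/\phi_z(v)]$ is the probability that this ratio is positive for a pure-noise column. By Jensen's inequality,
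$$\mathbb E_0\frac1{\phi_z(v)}=1-\prod_{l\le J}(1-e^{-sv_l})\ge1-\exp(-Je^{-sm/J})=:\rho.$$
There are finitely many $v$, so the law of large numbers gives
$$\frac1n\sum_z\mathbb P_z(z\text{ unread})\ge\mathbb E_0\min_v\frac1n\sum_z\frac1{\phi_z(v)}-\frac{mJ}n\ge\rho-o(1).$$
Under $\mathbb P_z$, all $K$ clusters are nonempty with probability $1-o(1)$, and leaving $z$ unread is a failure. Thus $\delta\ge\rho$. This gives $Je^{-sm/J}\le-\log(1-\delta)\le2\delta$, as required. ∎

From now on, *success* means $\|\widehat A-A_0\|_{\rm op}\le\varepsilon$. Put $Z=\sum_ke^{-2\lambda\varepsilon T_k}$.

**Lemma A.3 (Uncertainty in the levels).** *Fix the partition, and draw the levels independently and uniformly from $[p,p+B]$. Then*
$$\mathbb P(\text{success})\le\mathbb Ee^{-Z}+\frac{2K(\varepsilon+1/\lambda)}{Bn_{\min}}.$$

*Proof.* Success implies $|\mathbf 1_{\mathcal C_k}^\top\widehat A\mathbf 1_{\mathcal C_k}/n_k^2-p_k|\le\varepsilon/n_k$ for all $k$. So each $p_k$ must lie in an interval of length $2\varepsilon/n_k$ determined by the transcript. Let $\mu_k$ be the posterior mass of this interval.

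Given the transcript, the levels are independent. The density of the $k$-th is proportional to $e^{\beta_kz}$ on an interval $[p,p+d_k]$ that contains the true level. Here $\beta_k$ is the sum of the rates of the distinct observed entries of block $k$, so $\beta_k\le\lambda T_kn_k$.

If $T_k=0$, the posterior is the prior, and $\mu_k\le2\varepsilon/(Bn_k)$. If $T_k\ge1$, then $\beta_k\ge\lambda n_k/2$ and
$$\mu_k(1-e^{-\beta_kd_k})\le1-e^{-2\beta_k\varepsilon/n_k}\le1-e^{-2\lambda\varepsilon T_k}.$$
Since $\mu_k\le1$, in both cases
$$\mu_k\le1-e^{-2\lambda\varepsilon T_k}+\zeta_k,\qquad\zeta_k=\frac{2\varepsilon}{Bn_k}+e^{-\lambda n_k(p_k-p)/2}.$$
Replacing factors in $[0,1]$ one at a time gives
$$\prod_k\mu_k\le\prod_k(1-e^{-2\lambda\varepsilon T_k})+\sum_k\zeta_k\le e^{-Z}+\sum_k\zeta_k.$$
Take expectations and use $\mathbb Ee^{-\lambda n_k(p_k-p)/2}\le2/(\lambda n_kB)$. ∎

**Proof of Theorem 2(b).** Jensen's inequality gives $Z\ge Ke^{-2\lambda\varepsilon m/K}$. Letting $B\to\infty$ in Lemma A.3 yields $1-\delta\le\exp(-Ke^{-2\lambda\varepsilon m/K})$. Hence $Ke^{-2\lambda\varepsilon m/K}\le2\delta$. ∎

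### A.4 Proof of Theorem 3

The next lemma uses the standard device of comparing two independent draws from the posterior.

**Lemma A.4 (Uncertainty in the labels).** *Fix levels $p_k\ge p$, and draw the labels independently and uniformly from $[K]$. Let $v\ge0$ be an integer, let $y\ge\lambda v\max_kp_k$, and put $\nu=ne^{-y}/K$. Suppose that $\nu\ge4m$ and $\varepsilon\le npe^{-y/2}/(24K)$. Let $H$ be the event that at least two clusters have $T_k\le v$. Then*
$$\mathbb P(\text{success and }H)\le2Ke^{-\nu/64}.$$

*Proof.* For $k\ne l$, count the points $j$ with $c(j)=k$ and $\xi_j^{l,q}\ge p_l$ for all $q\le v$. This count is binomial with mean at least $\nu$. By the Chernoff bound, with probability at least $1-K^2e^{-\nu/8}$, all these counts are at least $\nu/2$ and all cluster sizes are at least $n/(2K)$. Call this event $\mathcal G$.

On $H$, use the transcript to select $k\ne l$ with $T_k,T_l\le v$ and $p_kT_k\le p_lT_l$. Reveal in addition which points lie outside $\mathcal C_k\cup\mathcal C_l$, together with their labels. Let $\mathcal F$ be all the information now available.

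Given $\mathcal F$, the remaining labels are independent, with odds $w_j(k):w_j(l)$ by (6). In particular, each unread point of $\mathcal C_k\cup\mathcal C_l$ with $W_{lj}\ge p_l$ has posterior probability at least $1/2$ of label $l$. Draw a labeling $c'$ from this posterior using fresh randomness, and put
$$Q=\{j:c(j)=k,\ c'(j)=l\},\qquad Q'=\{j:c(j)=c'(j)=l\}.$$

On $H\cap\mathcal G$, at least $\nu/2-m\ge\nu/4$ unread points of $\mathcal C_k$ have $W_{lj}\ge p_l$. Each of these points, and each point of $\mathcal C_l$, independently receives $c'(j)=l$ with probability at least $1/2$. By Hoeffding's inequality, except with conditional probability $2e^{-\nu/32}$,
$$|Q|\ge\nu/16,\qquad|Q'|\ge n/(8K).$$
The block matrices of $c$ and $c'$ differ by $p_l$ throughout $Q\times Q'$. Their distance in operator norm is then at least
$$p\sqrt{\frac{\nu n}{128K}}>\frac{npe^{-y/2}}{12K}\ge2\varepsilon,$$
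so $\widehat A$ cannot succeed for both. Since $c$ and $c'$ are i.i.d. given $\mathcal F$, Jensen's inequality gives
$$\mathbb P(\text{success and }H)^2\le\mathbb E\big[\mathbf 1_H\,\mathbb P(\text{success}\mid\mathcal F)^2\big]\le K^2e^{-\nu/8}+2e^{-\nu/32}\le4K^2e^{-\nu/32}.\qquad∎$$

We now prove Theorem 3. Fix $\gamma\in(0,1)$. All inequalities below hold sufficiently far along the sequence. Since $\Lambda\le\log n$, the hypotheses imply that $K$, $h$ and $1/\delta$ are $n^{o(1)}$.

**Upper bound.** Run CLAM with
$$r=\lceil\gamma h\rceil,\qquad t_1=\max\{r,\lceil(1+\gamma)b\rceil+1\},\qquad t_2=\dots=t_K=\lceil(1+\gamma)h\rceil+1.$$
Then $m\le(1+2\gamma+o(1))[(K-1)h+b]$. Condition (2) holds because $sr\ge\gamma\Lambda$ and $\log(4m/\delta)=o(\Lambda)$. Lemma A.2 applies with $x=(1+\gamma)\Lambda$.

We have $t_k=o(n_k)$, $t_k-1\ge(1+\gamma)b$ and $L\sim\log(K/\delta)$. So the second term of (3) is at most $(1+o(1))\varepsilon/(1+\gamma)$.

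If $\Lambda=\log n$, then $x>\log n+2L$ and the first term is absent. Otherwise $npe^{-\Lambda/2}=\varepsilon$. Since $x/\lambda\le2hp$, the first term is then at most
$$16(Kh/\delta)e^{-\gamma\Lambda/2}\varepsilon=o(\varepsilon).$$
In either case the total error is at most $\varepsilon$.

**Lower bound.** Take an algorithm that meets the guarantee with $m$ rows. We may assume $m\le Kh$, since $Kh\ge(K-1)h+b$. Draw independent uniform labels, and independent uniform levels in $[p,p+B]$ with $B=1/(\lambda Kh)$. All sizes are at least $n/(2K)\ge N$, except with probability $Ke^{-n/(8K)}=o(\delta)$. So the success probability is at least $1-\delta-o(\delta)$.

Condition on the levels, and apply Lemma A.4 with $v=\lfloor(1-\gamma)a\rfloor$ and $y=(1-\gamma)\Lambda+1$. Its hypotheses hold because $\lambda Bv\le1$ and
$$\nu\ge\frac{e^{\gamma\Lambda-1}}K\ge4Kh,\qquad\frac{npe^{-y/2}}{24K}\ge\frac{e^{(\gamma\Lambda-1)/2}}{24K}\,\varepsilon\ge\varepsilon.$$
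Also $Ke^{-\nu/64}\to0$. Therefore $\mathbb P(H)\le1/4+o(1)$. Off $H$, at least $K-1$ clusters have $T_k\ge(1-\gamma)a$. If $b<1$, then $h=a$, and this already gives
$$m\ge(1-\gamma-o(1))[(K-1)h+b].\tag{7}$$

Suppose that $b\ge1$, so that $\lambda\varepsilon\le\log(K/\delta)$. Condition on a partition with all sizes at least $n/(2K)$, and apply Lemma A.3. Its remainder is at most $4K^3h(\lambda\varepsilon+1)/n=o(\delta)$. Averaging over partitions gives $\mathbb E(1-e^{-Z})\le\delta+o(\delta)$.

Since $1-e^{-4\delta}\ge2\delta$, Markov's inequality gives $\mathbb P(Z>4\delta)\le1/2+o(1)$. Hence there is an outcome on which $H$ fails and $Z\le4\delta$. We count the rows read on this outcome.

- If $b\ge a$, Jensen's inequality gives $m\ge K\log(K/(4\delta))/(2\lambda\varepsilon)=(1-o(1))Kb$.
- If $a>b$, then $K-1$ clusters contribute at least $(1-\gamma)a$ rows each. The remaining cluster contributes at least
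$$\frac{\log(1/(4\delta))}{2\lambda\varepsilon}=b-\frac{b\log(4K)}{\log(K/\delta)}=b-o(Kh).$$

So (7) holds in every case. Letting $\gamma\downarrow0$ in both bounds proves the theorem. ∎

### A.5 Proof of Proposition 4

(a) Almost surely every principal submatrix of $\widetilde A$ is invertible, since its determinant is a nonzero polynomial in variables with a joint density. The Nyström matrix then agrees with $\widetilde A$ on the rows in $S$. Its error is therefore at least
$$\|E_S\|_{\rm op}\ge\frac{\mathbf 1^\top E_S\mathbf 1}{\sqrt{n|S|}}.$$
Each row sum of $E$ stochastically dominates a $\mathrm{Gamma}(n,\lambda)$ variable. By the Chernoff bound, it is below $n/(2\lambda)$ with probability at most $e^{-n(\log2-1/2)}\le e^{-n/6}$. A union bound over rows proves the claim.

(b) At each step, the sampler draws either uniformly or proportionally to $1/\mathrm{cov}(j)$, where $\mathrm{cov}$ is a sum of between $1$ and $K$ previously read rows. With probability $1-o(1)$, every row sum of $\widetilde A$ is at most $Cn$ for a constant $C$. Cauchy–Schwarz then gives $\sum_j1/\mathrm{cov}(j)\ge n/(KC)$.

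Until $\mathcal C_1$ is hit, at most $mn_1$ entries in its columns are exposed, and each is a fresh exponential variable. All are at least $n^{-1/2}$, except with probability at most $\lambda mn_1n^{-1/2}=o(1)$. While these bounds hold, a step hits $\mathcal C_1$ with conditional probability $O(n_1n^{-1/2})=O(n^{-1/6})$. Sum over the $m$ steps. ∎

### A.6 Unknown noise rate

Under Assumption 2, form $\lfloor(n-1)/3\rfloor$ disjoint triples from the off-diagonal entries of row $1$, which CLAM reads in any case. Record the smallest gap within each triple, and let $g$ be the median of these gaps.

Two entries of each triple have the same shift, so the smallest gap exceeds $y$ with probability at most $e^{-\lambda y}$. Each pairwise difference has density at most $\lambda/2$, so the smallest gap is below $y$ with probability at most $3\lambda y$. By Hoeffding's inequality, $g\in[1/(12\lambda),2/\lambda]$ with probability $1-e^{-\Omega(n)}$.

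Round $1/(12g)$ down to a power of two, and use the result in place of $\lambda$. On the event above, it is one of at most six deterministic values in $(\lambda/48,\lambda]$, and (1) holds for each. A union bound over these values shows that Lemmas A.1 and A.2 remain valid with $\lambda/48$ in their hypotheses and error bounds, and with failure probability at most $6\delta+e^{-\Omega(n)}$.

## B Run Time

*Proof of Theorem 5.* Step 1 reads at most $Kr$ rows. Test each $r$-subset once, when its last member is read. This costs $O(r^2\binom{Kr}r)=O(r^2(eK)^r)$ in total.

Selecting a row costs $O(n)$, and updating coverage costs $O(nr)$ per group. Computing all the $W_{kj}$ costs $O(nm)$. The cores, levels and labels take a further $O(nK)$.

To form $\widehat AX$, sum the rows of $X$ within each estimated cluster, multiply by $\widehat p_k$, and copy the result to the members of that cluster. This costs $O(nd)$. ∎

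## C Related Works

### C.1 Low-Rank Approximation

Ridge leverage sampling (Musco and Musco, 2017) and randomly pivoted Cholesky (see Epperly, 2026) assume a positive semidefinite input, which $\widetilde A$ need not be. Park and Nakatsukasa (2022) and Chen et al. (2026) address the instability of the Nyström core for indefinite inputs. Bhattacharjee et al. (2026) use a truncated Nyström method for general symmetric matrices with bounded entries. They obtain guarantees at additive scale $\epsilon n$ from $\widetilde O(\log n/\epsilon^2)$ columns. These results apply to far more matrices than ours. The block structure and the one-sided noise are what allow us to remove the factor $n$.

### C.2 Block Models and Active Clustering

Klopp et al. (2017) give minimax rates for structured matrices with randomly missing entries. Xu et al. (2020) obtain exponential misclassification rates in fully observed weighted block models. Removing large clusters to expose small ones appears in Ailon et al. (2013). Voevodski et al. (2010) select landmarks through one-versus-all queries under a stability assumption on the clustering objective. We know of no earlier result that determines the adaptive row complexity of operator-norm estimation in the present model.
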